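# Rank-One Measurements Beyond $\mathbb C^4$: Exact Minima and Radon–Hurwitz Bounds in Fixed Corank

Claude

*Autonomous unpublished manuscript*

**Status:** AI-generated manuscript with full proofs. It has not been refereed.

## Abstract

Ten vectors cannot perform phase retrieval in $\mathbb C^4$. Equivalently, no six-dimensional space of Hermitian $4\times4$ matrices of rank at least three has its orthogonal complement spanned by rank-one matrices. We show that the analogous statement fails in every even dimension $d\ge6$. In these dimensions the least number of intensity measurements that determine all positive semidefinite matrices of rank at most $d/2-1$ is exactly $d^2-2\nu_2(d)-2$, and general Hermitian measurements do no better.

We then treat rank $r$ with $d-2r$ fixed. Let $w$ be the 2-adic valuation of the degree of the variety of $d\times d$ matrices of rank at most $2r$. No measurement family saves more than $w+O(1)$ on the generic count $4r(d-r)$. When $d$ is large in terms of $w$ and $\varepsilon$, rank-one families are optimal and save at least $(1-\varepsilon)w-O_\varepsilon(1)$. The construction rests on a result about complex matrices: for sufficiently large sizes of a given 2-adic valuation, allowing corank $\ell$ multiplies the Radon–Hurwitz number by $\ell+1$, asymptotically in that valuation.

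## 1 Introduction

Let $1\le r<d/2$. A family of Hermitian $d\times d$ matrices $(E_j)$ is *$r$-complete* if the map

$$X\longmapsto\big(\operatorname{tr}(E_jX)\big)_j$$

is injective on positive semidefinite matrices of rank at most $r$. Let $m_0(d,r)$ be the least size of such a family. Let $m(d,r)$ be the least size when every $E_j$ has the form $a_ja_j^*$. Thus $m_0\le m$, and $m(d,1)$ is the minimal measurement number of complex phase retrieval.

Kim's proof candidate [14] and the subsequent paper of Huang and Kim [11] use a normal-bundle obstruction to exclude ten vectors in $\mathbb C^4$. With Vinzant's frame [19], this gives $m(4,1)=11$. Section 5 of [14] relates the obstruction to a bound of Causin [5, Theorem 3.5]. For even $d$, a real space of Hermitian matrices whose nonzero elements have rank at least $d-1$ has dimension at most $2\nu_2(d)+2$, where $\nu_2$ is the 2-adic valuation. The invertible spaces of Adams, Lax, and Phillips [2] have dimension $2\nu_2(d)+1$, and Causin leaves this gap open. For $d=4$, the obstruction forbids equality whenever the orthogonal complement is spanned by rank-one matrices [14, Candidate Corollary 5.1]. We ask how far this conclusion extends.

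For general $r$, Heinosaari, Mazzarella, and Wolf proved $m_0(d,r)\le4r(d-r)$ [9, Theorem 1], and Kech and Wolf obtained the same count with generic vectors [13]. Kech, Vrana, and Wolf derived lower bounds from nonimmersion theorems for flag manifolds [12]. When $d-2r$ is bounded, these fall short of $4r(d-r)$ by an amount of order $d$. For $r=1$, Wang and Xu bound $m_0$ in terms of the binary digits of $d-1$ [20].

Put $c=d-2r$, so that $4r(d-r)=d^2-c^2$. The degree of the variety of $d\times d$ matrices of rank at most $2r$ [8, Example 19.10] and its valuation are

$$D=\prod_{i,j=1}^{c}\frac{d+i-j}{i+j-1},\qquad w=\nu_2(D).$$

If $w=0$, the odd-degree argument of [6, 7] produces a real matrix of rank at most $2r$ in the kernel of any family of fewer than $4r(d-r)$ measurements. Our results show that, for fixed $c$, the full valuation $w$ governs the possible saving.

**Theorem 1.1.** *Let $d\ge4$ be even and $r=d/2-1$.*

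*(a) There is a space $K$ of traceless Hermitian $d\times d$ matrices, of dimension $2\nu_2(d)+2$, whose nonzero elements have rank at least $d-1$. If $d\ge6$, it can be chosen so that $K^\perp$ is spanned by rank-one positive semidefinite matrices.*

*(b) We have $m_0(d,r)=d^2-2\nu_2(d)-2=4r(d-r)-w$. If $d\ge6$, then $m(d,r)$ has the same value.*

Thus Causin's bound is always attained, and by [11] dimension four is the only one in this family where rank one costs an extra measurement. The saving is positive whenever $4\mid d$. For example, $m(8,3)=56$ and $m(16,7)=246$, against the generic counts $60$ and $252$.

**Theorem 1.2.** *Fix $c\ge1$ and $0<\varepsilon<1$. There are constants $C_1=C_1(c)$ and $C_2=C_2(c,\varepsilon)$ such that the following hold for $d=2r+c$.*

*(a) For every $r\ge1$,*

$$m_0(d,r)\ge4r(d-r)-w-C_1.$$

*(b) For each value of $w$, all but finitely many $d$ with that value satisfy*

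$$m(d,r)=m_0(d,r)\le4r(d-r)-(1-\varepsilon)w+C_2.$$

The exceptional dimensions in (b) have density zero. For $c\ge2$, the valuation $w$ takes arbitrarily large values on infinite arithmetic progressions, so its coefficient in (a) is optimal.

The main input to (b) concerns arbitrary complex matrices. Let $\rho_\ell(n)$ be the largest dimension of a real subspace of $M_n(\mathbb C)$ whose nonzero elements have corank at most $\ell$. By [2], $\rho_0(n)=2\nu_2(n)+2$.

**Theorem 1.3.** *Fix $\ell\ge0$ and $0<\varepsilon<1$. There is a constant $C$ such that, for every $b\ge0$ and all sufficiently large multiples $n$ of $2^b$,*

$$\rho_\ell(n)\ge(1-\varepsilon)(2\ell+2)\,b-C.$$

*Conversely, $\rho_\ell(n)\le(2\ell+2)\nu_2(n)+O_\ell(1)$ whenever $2^{\nu_2(n)}>\ell$.*

The construction for Theorem 1.1 is elementary. Those for Theorems 1.2(b) and 1.3 use homotopy theory, and we give no explicit thresholds for $d$ or $n$. We claim no new bound for fixed $r$ as $d\to\infty$.

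## 2 The kernel criterion and rank-one spanning

Equip $\mathrm{Herm}(d)$ with the Hilbert–Schmidt inner product. Call a subspace *$r$-admissible* if each of its nonzero elements has more than $r$ positive eigenvalues or more than $r$ negative eigenvalues. This holds, in particular, if each has corank less than $c=d-2r$. Both conditions are open in the Grassmannian. Let $\kappa(d,r)$ be the largest dimension of an $r$-admissible subspace.

The following is the rank-$r$ form of a standard criterion; compare [4, Lemma 9].

**Lemma 2.1** (Kernel criterion)**.** *A family is $r$-complete if and only if its orthogonal complement is $r$-admissible. Hence $m_0(d,r)=d^2-\kappa(d,r)$.*

*Proof.* Let $X,Y\ge0$ have rank at most $r$. The form $X-Y$ is nonpositive on $\ker X$ and nonnegative on $\ker Y$, so it has at most $r$ eigenvalues of each sign. Conversely, a matrix with at most $r$ eigenvalues of each sign is such a difference, by the spectral theorem. $\square$

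A *pencil* is a real-linear map $Q:\mathbb R^k\to\mathrm{Herm}(d)$. A vector $a\in\mathbb C^d$ is a *regular zero* of $Q$ if

$$a^*Q(v)a=0\quad\text{and}\quad Q(v)a\ne0\qquad\text{for all }v\ne0.$$

**Lemma 2.2** (Rank-one spanning)**.** *If $Q$ has a regular zero, so does every nearby pencil. If also $k\le2d-3$, there are pencils $Q'$ arbitrarily close to $Q$ for which $(\operatorname{im}Q')^\perp$ is spanned by rank-one positive semidefinite matrices.*

*Proof.* Write $Q(v)=\sum v_iQ_i$. The map $x\mapsto(x^*Q_ix)_i$ has differential $y\mapsto(2\operatorname{Re}y^*Q_ia)_i$ at $a$. A regular zero is therefore exactly a zero at which this map is a submersion. The implicit function theorem gives the first assertion.

The Segre variety $\Sigma\subset\mathbb P(M_d(\mathbb C))$ of rank-one matrices is smooth, irreducible, and nondegenerate, of dimension $2d-2$. For the real structure $X\mapsto X^*$, its real points are the classes $[xx^*]$. Given a $k$-tuple $(Q_i')$, put

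$$\Lambda=\{[X]:\operatorname{tr}(Q_i'X)=0\text{ for all }i\}.$$

For a Zariski-general complex tuple, $\Sigma\cap\Lambda$ is smooth and irreducible, has dimension $2d-2-k\ge1$, and spans $\Lambda$. This follows from Bertini's theorem and [8, Proposition 18.10], applied $k$ times.

Every Euclidean neighborhood of $(Q_i)$ among Hermitian tuples is Zariski dense, so it contains such a tuple. The variety $\Sigma\cap\Lambda$ is then defined over $\mathbb R$. If the neighborhood is small, it has a real point by the first assertion. Being smooth and irreducible, it has Zariski-dense real points. These points span $\Lambda$, so the corresponding matrices $xx^*$ span $(\operatorname{im}Q')^\perp$ over $\mathbb R$. $\square$

For each $k$, fix a Clifford pencil

$$\gamma:\mathbb R^k\to\mathrm{Herm}(2^k),\qquad\gamma(v)^2=\|v\|^2I.\tag{2.1}$$

**Proposition 2.3.** *Fix $c,k\ge1$. For all sufficiently large $d=2r+c$, the inequality $\kappa(d,r)\ge k$ implies $m(d,r)\le d^2-k$.*

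*Proof.* Consider one residue class modulo $2^{k+1}$. If it contains a dimension with $\kappa\ge k$, let $d_0$ be the least one, and let $Q$ parametrize an admissible $k$-dimensional subspace of $\mathrm{Herm}(d_0)$. For $d=d_0+2^{k+1}t$ with $t\ge1$, form

$$Q(v)\oplus\big(\gamma(v)\oplus-\gamma(v)\big)^{\oplus t}.$$

For $v\ne0$, the number of eigenvalues of each sign increases by $2^kt$, as does $r$. Hence the new pencil is admissible. For any $u\ne0$, it has the regular zero $(0,u,u,0,\dots,0)$. Once $2d-3\ge k$, Lemmas 2.2 and 2.1 give $m(d,r)\le d^2-k$. There are finitely many residue classes. $\square$

## 3 The K-theoretic obstruction

Write $KU$ for complex K-theory. Let $\xi$ be the complexified tautological bundle on $\mathbb{RP}^{k-1}$, and put $\mu=\xi-1$. By [1, Theorem 7.3],

$$\mu^2=-2\mu,\qquad\mu\text{ has additive order }2^{\lfloor(k-1)/2\rfloor}.\tag{3.1}$$

As in [5], we identify continuous odd maps $S^{k-1}\to M_n(\mathbb C)$ with bundle maps from $n\xi$ to the trivial bundle of rank $n$. Set

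$$P_s(t)=\prod_{|j|\le s}(t-j).$$

**Lemma 3.1.** *For each $s\ge0$ there is an integer $h_s>0$ with the following property. Let $E$ be a complex bundle of rank $s$ on a compact Hausdorff space $Y$, let $z\in KU(Y)$, and let $d\in\mathbb Z$. If the Adams operations satisfy $\psi^q(E)z=dz$ for all odd $q\ge1$, then $h_sP_s(d)z=0$.*

*Proof.* The case $s=0$ is immediate. Otherwise put $p_q=x_1^q+\dots+x_s^q$. Let $\mathcal I$ be the ideal of $\mathbb Q[x_1^{\pm1},\dots,x_s^{\pm1}]$ generated by the differences $p_q-p_1$ for odd $q\ge1$. We claim that $P_s(p_1)\in\mathcal I$.

Extend scalars to $\mathbb C$. By Krull's intersection theorem, it suffices to prove that $P_s(p_1)$ vanishes in every local Artinian quotient in which $\mathcal I$ vanishes. In such a quotient, write $x_i=\zeta_i\exp(u_i)$ with $\zeta_i\in\mathbb C^\times$ and $u_i$ nilpotent. For all integers $t\ge0$,

$$p_1=p_{2t+1}=\sum_i(\zeta_i^2)^t\,x_i\exp(2tu_i).$$

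Each $\exp(2tu_i)$ is polynomial in $t$, and the sequences $t^j\lambda^t$ with $\lambda\ne0$ are linearly independent. Therefore

$$p_1=\sum_{\zeta_i^2=1}x_i\exp(2tu_i)$$

is an identity of polynomials in $t$. At $t=-1/2$ it reads $p_1=\sum_{\zeta_i=\pm1}\zeta_i$. This is an integer of absolute value at most $s$, which proves the claim.

Averaging over permutations and clearing denominators gives a finite identity

$$h_sP_s(p_1)=\sum_qg_q\,(p_q-p_1),$$

where the $g_q$ are symmetric Laurent polynomials over $\mathbb Z$. This is an identity in the representation ring of $U(s)$. Evaluate it on $E$, where $p_q$ becomes $\psi^q(E)$, and multiply by $z$. $\square$

The definition of $D$ gives

$$w=\sum_{|j|<c}(c-|j|)\,\nu_2(d-j)+O_c(1).\tag{3.2}$$

**Proposition 3.2.** *For $d=2r+c$ with $r\ge0$, we have $\kappa(d,r)\le w+O_c(1)$. If $c=2$, then $\kappa(d,r)\le2\nu_2(d)+2$.*

*Proof.* Let $K$ be admissible of dimension $k\ge1$. For $Q$ on its unit sphere, list the eigenvalues as $\lambda_1\ge\dots\ge\lambda_d$ and put

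$$f(Q)=\lambda_{r+1}+\lambda_{d-r}.$$

This function is continuous and odd. Admissibility says that $\lambda_{r+1}>0$ or $\lambda_{d-r}<0$. If $f(Q)=0$, both inequalities hold, so $Q$ has corank at most $c-2$.

When $c=2$, it follows that the odd map $Q\mapsto Q+if(Q)I$ takes invertible values. Hence $d\mu=0$, and (3.1) gives $k\le2\nu_2(d)+2$. This is a variant of Causin's argument, which uses the adjugate in place of $f(Q)I$.

For general $c$, let $\sigma_1\le\dots\le\sigma_d$ be the singular values of $Q$, and put $\sigma_0=0$. The $c$ open sets

$$V=\{f\ne0\},\qquad U_s=\{\sigma_s<\sigma_{s+1}\}\quad(0\le s\le c-2)$$

cover $\mathbb P(K)$. Shrink them to a compact cover with the same names. On $V$, the odd function $f$ trivializes $\xi$, so $\mu$ restricts to zero.

On $U_s$, the spectral subspace of $Q^2$ for its $s$ smallest eigenvalues defines a bundle $E$. Let $F$ be its orthogonal complement. The odd map $Q|_F$ is invertible, so $F\otimes\xi\cong F$.

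If $d-s$ is odd, then $\det(Q|_F)$ is odd and nowhere zero, and again $\mu$ restricts to zero. If $d-s$ is even, apply $\psi^q$ for odd $q$ to obtain $\psi^q(F)\mu=0$. Since $E+F=d$, this says $\psi^q(E)\mu=d\mu$. Lemma 3.1 shows that $h_sP_s(d)\mu$ restricts to zero on $U_s$.

A product of classes, one vanishing on each member of a finite closed cover, is zero. Using $\mu^c=(-2)^{c-1}\mu$, we get

$$2^{c-1}\Big(\prod_{\substack{0\le s\le c-2\\ s\equiv c\ (2)}}h_sP_s(d)\Big)\mu=0.$$

Every factor $d-j$ here is positive. It is even only if $j\equiv c\pmod2$, and then it occurs for exactly $(c-|j|)/2$ values of $s$. Equations (3.1) and (3.2) now give $\lfloor(k-1)/2\rfloor\le w/2+O_c(1)$. $\square$

## 4 Doubling and the exact minimum

Consider pencils with a distinguished coordinate $t$ on $\mathbb R^k$. Call such a pencil *simple* if, for every $v\ne0$, the matrix $Q(v)$ has corank at most one and is invertible when $t=0$. For $Q:\mathbb R^k\to\mathrm{Herm}(n)$ and $\delta\ge0$, define

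$$Q_\delta(v,z)=\begin{pmatrix}Q(v)&zI\\ \bar zI&-Q(v)\end{pmatrix}+\delta tI_{2n},\qquad z\in\mathbb C.$$

This doubles the matrix size and adds two real parameters. Each eigenvalue $\lambda$ of $Q(v)$ gives the two eigenvalues

$$\delta t\pm\sqrt{\lambda^2+|z|^2}.\tag{4.1}$$

**Lemma 4.1** (Doubling)**.** *Let $Q$ be simple and $n\ge2$. For all sufficiently small $\delta>0$, the pencil $Q_\delta$ is simple, and its values at nonzero parameters are indefinite. If $Q$ has a regular zero, so does $Q_\delta$.*

*Proof.* The second smallest singular value of $Q(v)$ has a positive minimum on the unit sphere. Take $\delta$ below it. For $v\ne0$, at most one eigenvalue of $Q(v)$, counted with multiplicity, then satisfies $|\lambda|\le\delta|t|$.

If $t\ne0$, only this eigenvalue can make (4.1) vanish, and only for one sign. If $t=0$, vanishing requires $z=0$ and $Q(v)$ singular, hence $v=0$. Thus $Q_\delta$ is simple.

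For $v\ne0$, some eigenvalue has $|\lambda|>\delta|t|$, and it contributes both signs in (4.1). For $v=0$, the eigenvalues are $\pm|z|$. This proves indefiniteness.

Finally, if $a$ is a regular zero of $Q$, then $(a,0)$ is a regular zero of $Q_0$, because $Q_0(v,z)(a,0)=(Q(v)a,\bar za)$. Lemma 2.2 supplies a regular zero for small $\delta$. $\square$

*Proof of Theorem 1.1.* Write $d=2^bn$ with $n$ odd.

Suppose first that $n\ge3$. The pencil

$$Q(x,t)=\operatorname{diag}\big(x+t,\ -2(x+2t),\ x+3t,\ x+4t,\ \dots,\ x+nt\big)$$

is simple and has the regular zero $e_1+e_2+e_3$. Doubling $b$ times gives a simple pencil of size $d$ with $2b+2$ parameters and a regular zero.

Suppose next that $n=1$. Start with the four-parameter pencil consisting of all of $\mathrm{Herm}(2)$, with $t$ the trace. It is simple. Double it to obtain a simple six-parameter pencil $Q'$ of size four. The vectors

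$$a_\pm=(e_1,\pm e_2)\in\mathbb C^2\oplus\mathbb C^2$$

are orthogonal, and $a_+^*Q'(v)a_+=a_-^*Q'(v)a_-$ for all $v$. Hence $(a_+,a_-)$ is isotropic for every $Q'_0(v,z)$.

If $Q'_0(v,z)$ annihilates this vector, then $z=0$ by (4.1). Both $a_+$ and $a_-$ then lie in $\ker Q'(v)$, which forces $v=0$. Thus $Q'_0$ has a regular zero, and so does $Q'_\delta$ for small $\delta$. Further doubling handles every $d=2^b\ge8$.

For every even $d\ge4$, we now have a space $K$ of dimension $2b+2$ whose nonzero elements are indefinite and have corank at most one. These conditions are open. For $d\ge6$ there is also a regular zero, and $2b+2\le2d-3$. By Lemma 2.2, we may then assume that $K^\perp$ is spanned by rank-one positive semidefinite matrices.

Since $K$ meets the positive semidefinite cone only at zero, separation gives a positive definite $S\in K^\perp$. The space $S^{1/2}KS^{1/2}$ is traceless, and its orthogonal complement is $S^{-1/2}K^\perp S^{-1/2}$. This proves (a).

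Part (b) follows from (a), Lemma 2.1, and Proposition 3.2. For $c=2$ we have $D=d^2(d^2-1)/12$, so $w=2\nu_2(d)-2$. $\square$

## 5 Matrix spaces of bounded corank

To prove Theorem 1.3, we realize multiples of $\mu$ as indices of operator families with small kernels, and then make these families linear.

Let $B=\mathbb{CP}^\infty$ and $X=\mathbb{CP}^{N-1}$. Write $L$ for the tautological line bundle on either space, and $\beta\in\widetilde{KU}(S^2)$ for the Bott class. For $p\ge1$, put

$$T_p=S^2\wedge B^{\wedge p},\qquad\tau_p=\beta\otimes(L_1-1)\otimes\dots\otimes(L_p-1)\in\widetilde{KU}(T_p).$$

Apart from its base point, $T_p$ has cells only in dimensions at least $2p+2$. We use representable K-theory for infinite complexes. The Chern character is injective on the torsion-free group $KU(X)$.

The comparison between $\Sigma^\infty B_+$ and K-theory goes back to Segal [17] and Snaith [18]. We need the following divisibility statement, in which the multiplier is independent of $N$ and $\alpha$.

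**Lemma 5.1** (Division by the Bott class)**.** *For each $M\ge2$ there is an integer $e_M>0$ with the following property. Whenever $\alpha\ge2$, $N\le\alpha M$, and $p\ge1$, there is a stable map $g:X_+\to T_p$ with*

$$g^*\tau_p=e_M(L-1)^{\alpha+p-1}.$$

*Proof.* Model $B$ as a topological abelian group, and let $R=\Sigma^\infty B_+$ be the associated ring spectrum. The classifying map of $L$ defines $[L]\in R^0(X)$. Put $u=[L]-1$. The same construction on $S^2$ gives $\tilde\beta\in\pi_2R$.

Let $R/\tilde\beta$ be the cofiber of the $R$-module map $\tilde\beta:\Sigma^2R\to R$. Since

$$\pi_*R\otimes\mathbb Q=H_*(B;\mathbb Q)=\mathbb Q[\tilde\beta],$$

the group $\pi_i(R/\tilde\beta)$ is torsion for every $i>0$.

Let $G$ be the loop space of the homotopy fiber of $c_2:BSU(M)\to K(\mathbb Z,4)$. Thus $G$ is the 3-connected cover of $SU(M)$. There is a principal fibration

$$B\longrightarrow G\longrightarrow SU(M)$$

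whose first arrow is a loop map. It induces a multiplicative map $\iota:R\to R'=\Sigma^\infty G_+$.

Model the fibration as a principal $B$-bundle. Then $G$ is obtained from the fiber $B$ by attaching one free $B$-cell for each positive-dimensional cell of $SU(M)$. There are finitely many of these, and they can be taken to have dimension at least three. Consequently the homotopy fiber $J$ of $\iota$ is an $R$-module with a finite filtration whose quotients are $\Sigma^iR$ with $i\ge2$.

Homotopy classes of $R$-module maps $\Sigma^iR\to R/\tilde\beta$ form the torsion group $\pi_i(R/\tilde\beta)$. By induction on the filtration, every $R$-module map $J\to R/\tilde\beta$ has finite order. Let $e_M$ be the order of the composite

$$J\longrightarrow R\longrightarrow R/\tilde\beta.\tag{5.1}$$

It depends only on $M$.

By Bott periodicity, $\pi_{2i}(G)=0$ for $1\le i\le M-1$. Every map $\mathbb{CP}^j\to G$ with $j\le M-1$ is therefore nullhomotopic. Partition the $N$ homogeneous coordinates of $X$ into at most $\alpha$ blocks of size at most $M$. The open set on which a given block is nonzero deformation retracts to such a $\mathbb{CP}^j$, so $\iota(u)$ vanishes there. These sets cover $X$. Hence

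$$\iota(u^\alpha)=\iota(u)^\alpha=0.$$

Thus $u^\alpha$ lifts to $J$. By (5.1), the class $e_Mu^\alpha$ maps to zero in $(R/\tilde\beta)^0(X)$. We conclude that $e_Mu^\alpha=\tilde\beta y$ for some stable map $y:X_+\to\Sigma^2R$.

The bundle $L$ defines a multiplicative map $R\to KU$ that sends $\tilde\beta$ to $\beta$. Applying it gives

$$y^*(\beta\otimes L)=e_M(L-1)^\alpha.$$

Split $\Sigma^2R\simeq\Sigma^\infty(S^2\vee T_1)$, and write $y=(y_0,y_1)$. The left side is $y_0^*\beta+y_1^*\tau_1$. The Chern character of $y_0^*\beta$ is concentrated in degree two. Those of $y_1^*\tau_1$ and $(L-1)^\alpha$ vanish below degree four. Hence $y_0^*\beta=0$, and $y_1$ proves the case $p=1$.

For general $p$, smash $y_1$ with $p-1$ copies of the classifying map $X_+\to B$, and precompose with the diagonal. $\square$

Let $\mathcal F_\ell$ be the space of index-zero Fredholm operators with kernel dimension at most $\ell$ on a separable infinite-dimensional complex Hilbert space $\mathcal H$, with the norm topology. A family of such operators has an index in K-theory, which is additive under composition [3, Appendix].

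**Lemma 5.2** (Families with small kernels)**.** *Suppose $N\le(\ell+1)(p+1)$. For every stable map $g:X_+\to T_p$, there is a map $X\to\mathcal F_\ell$ with index $g^*\tau_p$.*

*Proof.* We first construct a map $\phi:T_p\to\mathcal F_1$ that has index $\tau_p$ and sends the base point to $I$.

Regard points $x\in B$ as lines in $\mathcal H$, with orthogonal projections $\Pi_x$. For $z$ in the closed unit disk, the operator

$$I+(z-1)\Pi_x$$

lies in $\mathcal F_1$. It is invertible for $|z|=1$, and its index relative to that boundary is $\beta\otimes L$, for a suitable orientation of the disk. The group $GL(\mathcal H)$ is contractible [15]. Attaching a nullhomotopy of the boundary family therefore gives a based map $\phi_0:S^2\wedge B_+\to\mathcal F_1$ with index $\beta\otimes L$.

For $A\subset\{1,\dots,p\}$, let $f_A:B^p\to B$ classify $\bigotimes_{i\in A}L_i$. Using the suspension coordinates, form the map of spaces

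$$\sum_A(-1)^{p-|A|}\,\Sigma^2(f_A)_+:\ S^2\wedge(B^p)_+\longrightarrow S^2\wedge B_+.$$

It pulls $\beta\otimes L$ back to $\beta\otimes\prod_i(L_i-1)$. This is also the pullback of $\tau_p$ under the collapse $S^2\wedge(B^p)_+\to T_p$. The collapse has a homotopy section, by the usual splitting of a suspended product. Composing this section, the displayed map, and $\phi_0$ gives $\phi$.

Next we use May's approximation theorem [16, Theorem 6.1]. It gives a weak equivalence of H-spaces

$$\mathcal C\longrightarrow\Omega^\infty\Sigma^\infty T_p$$

that extends the inclusion of $T_p$. A point of $\mathcal C$ is a finite set of little cubes $\omega_i\subset[0,1]^\infty$ with disjoint interiors, carrying labels $x_i\in T_p$. Cubes labeled by the base point are deleted, and the product is juxtaposition.

Let $\Pi_\omega$ be the projection of $L^2([0,1]^\infty)$ onto the line spanned by the indicator function of $\omega$. It is norm-continuous in $\omega$, and cubes with disjoint interiors give orthogonal lines. On $\mathcal H\otimes L^2([0,1]^\infty)\cong\mathcal H$, define

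$$\Phi\big(\{(\omega_i,x_i)\}\big)=I+\sum_i\big(\phi(x_i)-I\big)\otimes\Pi_{\omega_i}.$$

This is well defined and continuous on $\mathcal C$. Each value is the direct sum of the $\phi(x_i)$ and an identity operator. Its kernel dimension is thus at most the number of cubes.

The index of $\Phi$ restricts to $\tau_p$ on $T_p$. It is additive under juxtaposition, because $\Phi$ of a juxtaposition is the product of its values on the two halves. The pullback $\tau'$ of $\tau_p$ under the counit $\Sigma^\infty\Omega^\infty\Sigma^\infty T_p\to\Sigma^\infty T_p$ has the same two properties. Hence the Chern characters of both classes are primitive and agree on $T_p$. The rational Pontryagin algebra of $\Omega^\infty\Sigma^\infty T_p$ is generated by $\widetilde H_*(T_p;\mathbb Q)$, so these Chern characters are equal.

Represent the adjoint of $g$ by $\hat g:X\to\mathcal C$. Since the Chern character is injective on $KU(X)$, the index of $\Phi\circ\hat g$ is $\hat g^*\tau'=g^*\tau_p$.

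Finally, filter $\mathcal C$ by the number of cubes. Up to homotopy, the stage with $j$ cubes is obtained from the preceding one by attaching cells of dimension at least $j(2p+2)$. Since

$$\dim X=2N-2<(\ell+1)(2p+2),$$

we can deform $\hat g$ into the stage with at most $\ell$ cubes. Then $\Phi\circ\hat g$ takes values in $\mathcal F_\ell$. $\square$

The last step is Higman's linearization trick [10], with the Clifford pencil (2.1) in place of a constant identity block.

**Lemma 5.3** (Linearization)**.** *If $n_0\mu$ is the index of a map $\mathbb{RP}^{k-1}\to\mathcal F_\ell$, then $\rho_\ell(n)\ge k$ for all sufficiently large $n\equiv n_0\pmod{2^k}$.*

*Proof.* By compactness, some finite-dimensional $W\subset\mathcal H$ is transverse to the images of all operators in the family. The preimages of $W$ form a bundle $E$. The family restricts to a bundle map $E\to W$ with the same kernels, and $[E]-[W]=n_0\mu$.

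Enlarge $W$ so that its dimension $n$ satisfies $n\ge k$ and $n\equiv n_0\pmod{2^k}$. By (3.1), $[E]=[n\xi]$. The rank is in the stable range, so $E\cong n\xi$. We obtain a continuous odd map $A:S^{k-1}\to M_n(\mathbb C)$ of corank at most $\ell$. This condition is open. After uniform polynomial approximation and passage to the odd part, we may assume that the entries of $A$ are sums of monomials of odd degree.

Suppose the largest degree is at least three. Separate one term of that degree by writing

$$A(v)=A'(v)+v_iv_j\,h(v)\,e_se_t^*,$$

where $h$ is a scalar multiple of a monomial of odd degree. Choose a unit vector $u$ and a sign $\eta$ with $\gamma(e_j)u=\eta u$. Anticommutation gives $u^*\gamma(v)u=\eta v_j$. Put

$$\widetilde A(v)=\begin{pmatrix}A'(v)&\eta v_i\,e_su^*\\ -h(v)\,ue_t^*&\gamma(v)\end{pmatrix}.$$

On the unit sphere, $\gamma(v)^{-1}=\gamma(v)$, and the Schur complement of this block is $A(v)$. Thus $\widetilde A$ is odd and has the same corank as $A$.

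This operation removes one term of largest degree and introduces only terms of smaller degree. Finitely many repetitions give a linear map. Each step increases the size by $2^k$, and direct sums with $\gamma$ give all larger sizes in the same residue class. Once the size exceeds $\ell$, the linear map is injective. $\square$

*Proof of Theorem 1.3.* Choose $M\ge2$ so that

$$\theta=\frac1M+\frac1{\ell+1}\qquad\text{satisfies}\qquad\frac1\theta\ge(1-\varepsilon)(\ell+1).$$

Given $b$, put $N=\lfloor(b-\nu_2(e_M)-1)/\theta\rfloor$. We may assume $N\ge1$, since the remaining values of $b$ are absorbed by $C$. Set

$$\alpha=\lceil N/M\rceil+1,\qquad p=\lceil N/(\ell+1)\rceil.$$

Apply Lemma 5.2 to the integer multiples of the map in Lemma 5.1. Then pull back along $\mathbb{RP}^{2N-1}\to\mathbb{CP}^{N-1}$, which takes $L$ to $\xi$. Every multiple of

$$e_M\mu^{\alpha+p-1}=\pm e_M2^{\alpha+p-2}\mu$$

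is thereby the index of a map $\mathbb{RP}^{2N-1}\to\mathcal F_\ell$. Moreover,

$$\nu_2(e_M)+\alpha+p-2\le\nu_2(e_M)+N\theta+1\le b.$$

Since $\mu$ generates a cyclic 2-group, these multiples include $n\mu$ whenever $2^b\mid n$. Lemma 5.3, applied to finitely many residue classes, gives $\rho_\ell(n)\ge2N$ for all sufficiently large such $n$. This proves the lower bound.

For the converse, use

$$A\longmapsto\begin{pmatrix}0&A\\ A^*&0\end{pmatrix}.\tag{5.2}$$

This takes a space of corank at most $\ell$ to an admissible space with $d=2n$ and $c=2\ell+2$. If $2^{\nu_2(n)}>\ell$, then $d\ge c$, and $\nu_2(d-j)=\nu_2(j)$ for $0<|j|<c$. Equation (3.2) gives $w=(2\ell+2)\nu_2(n)+O_\ell(1)$. Proposition 3.2 completes the proof. $\square$

## 6 Application to measurement numbers in fixed corank

*Proof of Theorem 1.2.* Part (a) follows from Lemma 2.1 and Proposition 3.2.

For (b), fix the value of $w$. Proposition 3.2 leaves only finitely many possible values of $\kappa(d,r)$. Applying Proposition 2.3 to each of them shows that $m(d,r)=m_0(d,r)$ for all sufficiently large $d$ with this value of $w$.

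It remains to prove $\kappa(d,r)\ge(1-\varepsilon)w-O_{c,\varepsilon}(1)$ for all sufficiently large such $d$. If $c=1$, then $w=0$ and there is nothing to prove. Otherwise choose $j$ with $|j|<c$ that maximizes $b=\nu_2(d-j)$. Every other $j'$ in this range has $\nu_2(d-j')\le\nu_2(j-j')$. Hence (3.2) gives

$$w=(c-|j|)\,b+O_c(1).\tag{6.1}$$

In particular, only finitely many pairs $(j,b)$ occur for the fixed $w$.

We have $b\ge1$, so $j\equiv d\equiv c\pmod2$. Put

$$\ell=\frac{c-|j|}{2}-1\ge0,\qquad n=\frac{d-j}{2}.$$

For large $d$, Theorem 1.3 gives a space of $n\times n$ matrices of corank at most $\ell$ and of dimension at least

$$(1-\varepsilon)(c-|j|)(b-1)-O_{c,\varepsilon}(1).$$

Its image under (5.2) consists of Hermitian matrices of size $d-j$. The nonzero ones have corank at most $c-|j|-2$.

If $j\ge0$, adjoin $j$ zero rows and columns. If $j<0$, delete the last $|j|$ rows and columns. Either operation raises the corank by at most $|j|$. The resulting $d\times d$ matrices have corank at most $c-2$, so they form an admissible space of the same dimension. Equation (6.1) gives the required bound. $\square$

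By (6.1), a large value of $w$ forces $d$ to lie within distance $c$ of a multiple of a large power of two. The upper density of the dimensions with $w>w_0$ therefore tends to zero as $w_0\to\infty$. Only finitely many exceptions to (b) have $w\le w_0$, so the exceptional set has density zero.

## Research-process disclosure

An AI system developed and wrote these arguments. No step relies on machine computation. The equality $m(4,1)=11$ is due to [11, 14, 19]. It is used only to identify dimension four as an actual exception, and none of the proofs above depends on it.
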